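# Counting Boxes: Parallel Kac's Walk on Every Schur–Weyl Sector

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Qin, Schulman, Song, Yao and Zhao proved that the parallel Kac's walk on $\mathrm U(d)$ twirls the symmetric subspace of $(\mathbb C^d)^{\otimes t}$ in $O(\log d)$ steps for every $t$. They asked which other Schur–Weyl sectors admit bounds uniform in $t$. For all sufficiently large even $d$, we determine the diamond-norm mixing time of the twirl in every finite-dimensional representation of $\mathrm U(d)$, up to factors polylogarithmic in $d$.

If a Young diagram has $b$ boxes in its first $d$ columns, then $O((1+b/d)\log^{12}d\,\log(1/\varepsilon))$ steps give error $\varepsilon\le1/2$ on its sector, however many boxes it has in total. If it has at most $d/2$ rows, then $\Omega(b/(d\log d))$ steps are necessary. The upper bound also holds for superpositions of sectors entangled with a reference system, with $b$ the largest count among them.

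The main tool is an inequality that bounds the Wigner–Yanase skew information of the evolving state by the entropy that the walk produces. A separate smoothing argument removes all dependence on $t$.

## 1 Introduction

Kac's walk builds a random rotation of a high-dimensional space from random rotations of coordinate planes [Kac56]. How long it must run depends on what is observed. In dimension $d$, one vector is randomized after $\Theta(d\log d)$ rotations [PS17], while the whole matrix needs order $d^2$ [Oli09, PS26, Jia26]. The parallel Kac's walk of Lu, Qin, Song, Yao and Zhao rotates $d/2$ disjoint pairs of coordinates at once. Its steps have small quantum circuits, given random functions and permutations, and this has made it a source of quantum pseudorandomness [LQS+26, LQS+25].

A non-adaptive quantum observer applies $U^{\otimes t}$ to a state of its choice and then measures. Schur–Weyl duality splits the input space into sectors indexed by Young diagrams with $t$ boxes. Chen et al. [CLQ+26] treated the one-row diagram. There the twirl reduces to a classical chain of Kipnis–Marchioro–Presutti (KMP) type, and $O(\log(d/\varepsilon))$ steps suffice for all $t$. They asked *which families of sectors converge uniformly in $t$*. They proposed diagrams with boundedly many boxes outside the first row as the next case, and noted that superpositions would require control of the coherences between sectors.

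Several recent results bear on this question without settling it. Building on Pillai, Smith and Vaikuntanathan [PSV26], Chen, Qin, Song, Yao and Zhao [CQS+26] showed that $O((k+\log d)\log d)$ parallel steps randomize any $k$ fixed orthonormal vectors. A state in a $k$-row sector, however, can be a superposition over all $k$-dimensional subspaces. The pseudorandomness analysis of [LQS+25] allows arbitrary inputs but works below the birthday bound $t\approx\sqrt d$. Designs of higher order are known for other ensembles. Huang, Ramkumar and Wright [HRW26] reach $t=\Omega(d)$ by interleaving random phases with fixed generic unitaries. Li, Han, Li, Li and Liu [LHL+26] obtain optimal gate counts with specially conditioned gates.

In this work we answer the question for all sectors and all their superpositions, up to polylogarithmic factors.

### 1.1 Main Results

Irreducible representations of $\mathrm U(d)$ are indexed by non-increasing vectors $\lambda\in\mathbb Z^d$. Define the *soft rank*
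$$
\kappa(\lambda)=\min_{m\in\mathbb Z}\sum_{i=1}^d\min\Big\{1,\frac{|\lambda_i-m|}{d}\Big\}.
$$
For a representation $\pi$, let $\kappa(\pi)$ be the largest soft rank of an irreducible constituent.

**Theorem 1.1** (Informal version of Theorem 6.1). *Let $d$ be even and sufficiently large. In any finite-dimensional representation $\pi$ of $\mathrm U(d)$, the number of steps that the parallel Kac twirl needs to reach diamond distance $1/2$ from the Haar twirl is*
$$
\Omega\big(\kappa(\pi)/\log d\big)\qquad\text{and}\qquad O\big((1+\kappa(\pi))\log^{12}d\big).
$$

For a Young diagram, $d\,\kappa(\lambda)$ is at most the number of boxes in the first $d$ columns. Equality holds when there are at most $d/2$ rows. This gives the following bounds (Corollary 6.2), where tildes hide powers of $\log d$ only.

| Inputs: any superposition of sectors with | Steps |
|---|---|
| at most $k$ boxes outside the first row | $\widetilde O(1+k/d)$ |
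| at most $k$ rows | $\widetilde O(k)$ |
| at most $k$ columns | $\widetilde O(k)$ |
| $t$ boxes, with no other restriction | $\widetilde\Theta(1+\min\{t/d,d\})$ |

The first line settles the case proposed in [CLQ+26], and stays polylogarithmic for $k$ as large as $d$. More generally, a family of sectors mixes in $\operatorname{polylog}(d)$ steps if and only if its soft ranks are bounded by $\operatorname{polylog}(d)$.

### 1.2 Proof Overview

In a general sector the weight spaces have large dimension, so dephasing no longer produces a classical chain. We track instead the *bandwidth* of a state $\rho=\psi\psi^\dagger$. It measures the largest Casimir eigenvalue present in $\psi$ under the conjugation action. The initial bandwidth can be arbitrarily large, and a state of bandwidth below $1/d$ is invariant.

**Stage I: smoothing.** Components of small soft rank and very large Casimir eigenvalue correspond to Hermitian matrices that are nearly a scalar plus a low-rank matrix. We show that, with high probability, every such matrix is correlated with some direction in which a gate can be perturbed. Small perturbations of the gates then average these components away. The bandwidth falls to $\exp(O(\log^2 d))$, whatever it was before.

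Nondegeneracy in the gate parameters is also the basis of the total variation arguments in [PS26, CQS+26]. Decay in the Casimir eigenvalue is derived from anti-concentration in [LHL+26], for a different circuit. Here there are in general far fewer gates than dimensions of $\mathrm U(d)$, so we prove nondegeneracy only on a low-rank cone.

**Stage II: halving.** We then halve the bandwidth repeatedly, using the following principle.

> **Entropy production controls skew information** (Informal; see Lemma 5.3). After $O(\log d)$ preliminary steps, a step that produces little entropy leaves the state close to one of half the original bandwidth.

At soft rank $k\ge1$, the entropy can grow by only $\widetilde O(kd)$ after Stage I. At bandwidth at least $1$, each step produces entropy $\widetilde\Omega(d)$ until the bandwidth has halved. At smaller bandwidth both quantities shrink in proportion. Each halving therefore takes $\widetilde O(k)$ steps. The KMP chain enters through the preliminary steps, where it supplies a fourth-moment bound.

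### 1.3 Discussion and Future Work

The construction in [CLQ+26, Section 7] uses twirling convergence as a black box, so Theorem 6.1 can be substituted there. Assuming quantum-secure one-way functions, this extends their scalable non-adaptive pseudorandom unitaries, for large $d=2^n$, to sectors whose soft rank is at most a fixed polynomial in $n$ and the security parameter.

Two questions remain open.

- We have not optimized the exponent $12$, and we do not recover the $O(\log d)$ bound for the symmetric subspace. What are the correct logarithmic factors?
- The diamond norm describes non-adaptive observers. Does the entropy method extend to adaptive ones?

**Organization.** Section 2 fixes notation and standard facts. Section 3 proves the low-rank nondegeneracy. Sections 4 and 5 carry out the two stages. Section 6 combines them and proves the lower bound.

## 2 Preliminaries

**Basic notation.** Throughout, $d$ is even and sufficiently large, logarithms are natural, and
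$$L=2\lceil25\log d\rceil .$$
The letters $C,c$ denote positive absolute constants. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in all other parameters. For matrices, $\|\cdot\|_p$ is the Schatten norm and $\|\cdot\|$ is the operator norm. For vectors, $\|\cdot\|$ is the Euclidean norm.

**The walk.** One step is $K=P_\tau W$. Here $W$ is block diagonal with $d/2$ independent Haar blocks in $\mathrm U(2)$, called *gates*, and $P_\tau$ is an independent uniform permutation matrix.

Let $\pi$ be a finite-dimensional unitary representation on $\mathcal H$. Write $\alpha_g(h)=\pi(g)h\pi(g)^\dagger$, and set
$$
\Phi=\mathbb E\,\alpha_K,\qquad \Phi_{\rm Haar}=\int\alpha_g\,dg,\qquad \Psi=\mathbb E\,\alpha_{P_\tau^\dagger WP_\tau}.
$$
The channel $\Psi$ applies Haar gates along a uniformly random perfect matching. We call this a *matching step*. If $\mathcal P$ and $\mathcal B$ are the twirls by $P_\tau$ and $W$, then $\Phi=\mathcal{PB}$ and $\Psi\mathcal P=\mathcal{PBP}$. Hence
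$$
\Psi\Phi=\Phi^2. \tag{1}
$$

**Representations.** Let $(\pi_\nu,\mathcal V_\nu)$ be the irreducible representation with highest weight $\nu$. Its dimension is
$$d_\nu=\prod_{i<j}\Big(1+\frac{\nu_i-\nu_j}{j-i}\Big).$$
For Hermitian $X$, define $\dot\pi(X)$ by $\pi(e^{i\theta X})=e^{i\theta\dot\pi(X)}$, and extend $\dot\pi$ complex-linearly. The Casimir operator is $\sum_a\dot\pi(X_a)^2$, where $(X_a)$ is an orthonormal basis of the Hermitian matrices. It acts on $\mathcal V_\nu$ as the scalar
$$
q(\nu)=\|\nu\|^2+\Sigma(\nu),\qquad \Sigma(\nu)=\sum_{i<j}(\nu_i-\nu_j).
$$
In particular, $\|\dot\pi_\nu(X)\|\le\sqrt{q(\nu)}\,\|X\|_2$. Call $\nu$ *balanced* if $\sum_i\nu_i=0$. In that case
$$
\Sigma(\nu)\ge\frac12\sum_i\Big|\sum_j(\nu_i-\nu_j)\Big|=\frac d2\sum_i|\nu_i|. \tag{2}
$$

**Lemma 2.1.**

(a) *If $\mathcal V_\nu\subseteq\mathcal V_\lambda\otimes\mathcal V_\mu^*$, then $\kappa(\nu)\le\kappa(\lambda)+\kappa(\mu)$.*

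(b) *For $R\ge1$, $\sum_{q(\nu)\le R^2}d_\nu^2\le(3R)^{d^2}$.*

(c) *Let $k\ge1$ and $x>0$. Let $\mathcal N$ be the set of balanced $\nu$ with $\kappa(\nu)\le2k$ and $q(\nu)\le xd^2$. Then*
$$\log\sum_{\nu\in\mathcal N}d_\nu^2\le Ckd\min\{1,x\}\log(d+x).$$

*Proof.* (a) The inclusion implies that there are Hermitian $X,Y$ with spectra $\lambda,\mu$ such that $X-Y$ has spectrum $\nu$ [Ful00]. Rotfel'd's theorem [Bha97, Theorem IV.2.14] states that the sum of $f$ over the singular values of a matrix is subadditive, for concave $f\ge0$ with $f(0)=0$. Apply it with $f(s)=\min\{1,s/d\}$ to $X-mI$ and $m'I-Y$, where $m,m'$ are optimal for $\lambda,\mu$.

(b) There are at most $(3R)^d$ such weights, and each has $d_\nu\le(3R)^{d(d-1)/2}$.

(c) For an integer $m$, put $a_i=|\nu_i-m|$. Since $\nu_i-\nu_j\le a_i+a_j$,
$$
\log d_\nu\le2\sum_i\sum_{l=1}^d\log\Big(1+\frac{a_i}l\Big)=2\sum_i\log\binom{a_i+d}{d}\le2\sum_i\min\{a_i,d\}\log(a_i+d).
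$$
Suppose $x\ge1$. An optimal $m\in[\nu_d,\nu_1]$ gives $\log d_\nu\le4kd\log(3d\sqrt x)$, and $|\mathcal N|\le(3d\sqrt x)^d$. Suppose $x<1$. Then $\sum_i|\nu_i|\le2xd$ by (2). Taking $m=0$ gives $\log d_\nu\le4xd\log(2d)$, and $|\mathcal N|\le(2d+1)^{2xd}$. ∎

**Harmonic analysis.** For an operator $h$ on $\mathcal H$, let $h_\nu$ be its $\nu$-isotypic component under $\alpha$. By Lemma 2.1(a), only weights with $\kappa(\nu)\le2\kappa(\pi)$ occur.

Let $p_s$ be the heat kernel on $\mathrm U(d)$, normalized so that the channel $H_s=\int p_s(g)\alpha_g\,dg$ multiplies $h_\nu$ by $e^{-sq(\nu)}$. This channel commutes with every $\alpha_g$. The defining representation has $q=d$, so
$$
\mathbb E_{g\sim p_s}\|g-I\|_2^2=2d(1-e^{-sd})\le2d^2s. \tag{3}
$$

**Fact 2.2.** *Let $h$ be an operator on $\mathcal H$.*

(a) *For a random $g\in\mathrm U(d)$, $\|(\mathbb E\,\alpha_gh)_\nu\|_1\le d_\nu^2\,\|\mathbb E\,\pi_\nu(g)\|\,\|h\|_1$.*

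(b) *$\|H_s(\alpha_g-\alpha_{g'})h\|_1\le2s^{-1/2}\|g-g'\|_2\,\|h\|_1$.*

(c) *If $h_\nu=0$ whenever $q(\nu)>R^2$, then $\|(1-H_s)h\|_1\le sd^2R^2\|h\|_1$.*

For (a), the component equals $\int d_\nu\operatorname{tr}\big(\pi_\nu(g')^\dagger\,\mathbb E\pi_\nu(g)\big)\alpha_{g'}h\,dg'$. For (b), use the bound $\|\nabla(p_s*f)\|_\infty\le\|f\|_\infty/\sqrt{2s}$, valid under nonnegative Ricci curvature [BGL14, Theorem 4.7.2]. The geodesic distance is at most $\frac\pi2\|g-g'\|_2$. For (c), Bernstein's inequality along one-parameter subgroups gives $\|[\dot\pi(X_a),h]\|_1\le R\|h\|_1$. Applying it twice and summing over $a$ bounds the generator of $H_s$ by $d^2R^2$ on such operators.

**Entropy and skew information.** Let $S$ be the von Neumann entropy and $D$ the relative entropy. If $\mathcal E$ is the Haar twirl over a closed subgroup, then $D(\rho\|\mathcal E\rho)=S(\mathcal E\rho)-S(\rho)$.

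The skew information $\mathcal I_X(\rho)=\|[\dot\pi(X),\sqrt\rho]\|_2^2$ is quadratic in $X$ and convex in $\rho$ [WY63]. For $A\subseteq[d]$, let $\mathcal I_A$ be the sum of $\mathcal I_X$ over an orthonormal basis of the Hermitian matrices supported on $A\times A$. It is invariant under $\mathrm U(\mathbb C^A)$, so averaging over elements of that subgroup cannot increase it. For $\mathcal I=\mathcal I_{[d]}$ we have
$$
\mathcal I(\rho)=\sum_\nu q(\nu)\,\|(\sqrt\rho)_\nu\|_2^2. \tag{4}
$$

**Definition 2.3.** A state has *bandwidth* $x$ if it can be written as $\psi\psi^\dagger$, where $\psi_\nu=0$ unless $\nu$ is balanced and $q(\nu)\le xd^2$.

By (2), a state of bandwidth $x<1/d$ is fixed by every $\alpha_g$. Call a state *phase-invariant* if it is fixed by $\alpha_g$ for all scalar $g$. States with a bandwidth are phase-invariant, as are all outputs of $\Phi$ and $\Psi$.

**Fact 2.4.** *If $\rho$ is phase-invariant and $\sum_{q(\nu)>xd^2}\|(\sqrt\rho)_\nu\|_2^2\le\eta$, then $\rho$ is within $2\sqrt\eta$ in trace norm of a state of bandwidth $x$.*

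Indeed, we may assume $\eta<1$. Truncate $\sqrt\rho$ and normalize it. The result and $\sqrt\rho$ are purifications with overlap at least $\sqrt{1-\eta}$.

## 3 The Gates Detect All Low-Rank Matrices

Consider a run $K_1,K_2,\dots$ of the walk, and write $U_s=K_s\cdots K_1$. Let $Z$ be a Hermitian $d\times d$ matrix. A gate of step $s+1$ *sees* the $2\times2$ principal submatrix of $U_sZU_s^\dagger$ on its two coordinates. The run *detects $Z$ at level $\delta$* if some gate sees an entry of modulus at least $\delta$.

Let $\mathcal Z_k$ be the set of Hermitian $Z$ with $\|Z\|_2=1$ that differ from a real multiple of $I$ by a matrix of rank at most $2k$. From now on, set
$$\delta=d^{-11L}/4 .$$

**Theorem 3.1.** *For each integer $1\le k\le d$ there is $T_1=O(kL^{12})$ such that, with probability $1-o(1)$, a run of $T_1$ steps detects every $Z\in\mathcal Z_k$ at level $2\delta$.*

The proof adapts three familiar ideas: the distance argument for expander codes [SS96], net arguments for sparse vectors [RV08], and random routing [VB81].

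### 3.1 Paths and Spreading of Vectors

Coordinate $i$ at time $s$ is a *wire*. It leads from a gate of step $s$ to a gate of step $s+1$. Each gate has two input wires and two output wires. A *path* follows wires forward through gates. A *block* consists of $L$ consecutive steps.

**Observation 3.2.** Fix the permutations of a block and the evolution up to some time in it. Choose paths starting at that time, no two of which pass through the same gate. Reveal the remaining gates one at a time.

For Haar $g\in\mathrm U(2)$ and fixed $a\ne0$, the ratio $|(ga)_1|^2/\|a\|^2$ is uniform on $[0,1]$. Suppose a path carries a coordinate of an evolving vector. At each gate, the modulus of this coordinate drops by a factor greater than $d$ with conditional probability at most $d^{-2}$. If this ever happens, we say that the path *breaks*.

The same applies to a pair of paths carrying the row and column indices of an entry of an evolving matrix, provided the two paths use different gates. Other gates do not change that entry. A union bound over the locations of the breaks shows that $r$ specified paths, or pairs, all break with probability at most $(2L/d^2)^r\le d^{-r}$.

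**Lemma 3.3.** *Let $V$ be the product of a block. There are an integer $n_1=\Theta(d/L^6)$ and an event $\mathcal E_1$ of probability $1-o(1)$ such that, for each fixed unit vector $y$,*
$$
\Pr\big[\mathcal E_1\text{ holds and }Vy\text{ has fewer than }n_1\text{ entries of modulus at least }d^{-2L}\big]\le e^{-n_1}.
$$

*Proof.* Put $b_0=d/(60L)^4$. Let $\mathcal E_1$ be the event that

1. every entry of every gate has modulus at least $1/d$, and
2. every set of $b\le b_0$ gates has at most $5b/4$ wires with both ends in the set.

The first condition fails with probability at most $L/d$. For the second, fix a set of $b$ gates. Any $r$ specified outputs of the set all lead back into it with probability at most $(2b/d)^r$. So the failure probability is at most
$$
\sum_{1\le b\le b_0}\binom{Ld/2}{b}4^b\Big(\frac{2b}d\Big)^{5b/4}\le\sum_{1\le b\le b_0}\big(30L(b/d)^{1/4}\big)^b=o(1).
$$

Assume $\mathcal E_1$, and let the wires carry the coordinates of $U_sy$. If two of the four wires of a gate carry modulus less than $\eta$, then its input has norm less than $3d\eta$. This is immediate for two inputs or two outputs, and follows from condition 1 otherwise. Hence a gate with input norm at least $\theta$ has three wires carrying modulus at least $\theta/(3d)$.

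For $0\le j<L/2$, let $B_j$ be the set of gates that lie within $j$ steps of step $L/2$ and have input norm at least $d^{-1/2}(3d)^{-j}$. These sets increase with $j$, and $B_0\ne\emptyset$. Each gate of $B_j$ has three wires whose other end is in $B_{j+1}$. So $B_{j+1}$ spans at least $3|B_j|/2$ wires.

By condition 2, $|B_{j+1}|\ge\frac65|B_j|$ as long as $|B_{j+1}|\le b_0$. Since $(6/5)^{L/2-1}>d$, some $B_j$ has more than $b_0$ gates. Thus, on $\mathcal E_1$, there is a time $s<L$ at which $U_sy$ has at least $b_0/L$ entries of modulus at least $d^{-L}$.

Now drop the assumption $\mathcal E_1$. Fix $s$, condition on the permutations and the first $s$ steps, and suppose that $U_sy$ has this property. Extend the large entries to wire-disjoint paths that reach the end of the block. Each path shares a gate with at most $L$ others, so we can choose $2n_1$ gate-disjoint ones, where $n_1=\lfloor b_0/(2L(L+1))\rfloor$.

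A path that does not break ends with modulus at least $d^{-2L}$. At least $n_1$ paths break with probability at most $4^{n_1}d^{-n_1}$. Summing over $s$ proves the lemma. ∎

### 3.2 Spreading of Matrices

Call a matrix entry *large* if its modulus is at least $d^{-9L}$. A *large matching* is a set of large off-diagonal entries whose row and column indices are all distinct.

**Lemma 3.4.** *Let $V_1,V_2$ be the products of two consecutive blocks. There are an integer $n_2=\Theta(d/L^8)$ and an event $\mathcal E_2$ of probability $1-o(1)$ on which the following holds. For every Hermitian $Z$ with $\|Z\|_2=1$, one of*
$$Z,\qquad V_1ZV_1^\dagger,\qquad V_2V_1Z(V_2V_1)^\dagger$$
*has a large diagonal entry or a large matching of size $n_2$.*

*Proof.* Put $n_2=\lfloor cd/L^8\rfloor$ for a small constant $c$, and $\eta=d^{-2L}/2$. Call a vector *sparse* if it has at most $2n_2$ nonzero entries.

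Let $\mathcal Y$ be a union of at most $d^{4n_2}$ subspaces of dimension at most $4n_2$, independent of a block product $V$. Its unit vectors have an $\eta$-net of size $\exp(O(n_2L^2))\le e^{n_1/2}$. Apply Lemma 3.3 to this net. With probability $1-o(1)$, for every unit $y\in\mathcal Y$, the vector $Vy$ has $n_1>2n_2$ entries of modulus at least $\eta$. In that case
$$\|Vy+y'\|\ge\eta\|y\|\qquad\text{for all }y\in\mathcal Y\text{ and all sparse }y'.$$
Use this for $V_1$ with $\mathcal Y$ the sparse vectors, and for $V_2$ with $\mathcal Y=\{V_1y_0+y_1:y_0,y_1\text{ sparse}\}$. Let $\mathcal E_2$ be the event that both conclusions hold. On $\mathcal E_2$, all sparse $y_0,y_1,y_2$ satisfy
$$\|V_2(V_1y_0+y_1)+y_2\|\ge\eta\|V_1y_0+y_1\|\ge\eta^2\|y_0\|.$$
With $\beta=\eta^2/2$, the triangle inequality gives
$$
\|y_0+V_1^\dagger y_1+(V_2V_1)^\dagger y_2\|\ge\beta\max_a\|y_a\|. \tag{5}
$$

Suppose that the conclusion fails for some $Z$. In each of the three matrices, take a maximal large matching. Their index sets $J_0,J_1,J_2$ have size at most $2n_2$, and the corresponding matrix has no large entry in $J_a^{\mathsf c}\times J_a^{\mathsf c}$. Put
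$$F_0=\mathbb C^{J_0},\qquad F_1=V_1^\dagger\mathbb C^{J_1},\qquad F_2=(V_2V_1)^\dagger\mathbb C^{J_2}.$$
Then $|\langle z,Zz'\rangle|\le d^{1-9L}\|z\|\|z'\|$ whenever $z$ and $z'$ are orthogonal to the same $F_a$.

By (5), the sum $F_0+F_1+F_2$ is direct. Let $Q_a$ be the projection onto $F_a$ that vanishes on the other two subspaces and on the orthogonal complement of the sum. Again by (5), $\|Q_a\|\le1/\beta$. Given a unit vector $z$, set
$$z_1=Q_1^\dagger z,\qquad z_2=Q_2^\dagger z,\qquad z_0=z-z_1-z_2.$$
Then $z_a\perp F_b$ for $a\ne b$, so each pair $z_a,z_{a'}$ is orthogonal to a common $F_b$. Therefore
$$|\langle z,Zz\rangle|\le d^{1-9L}(5/\beta)^2=1600\,d^{1-L}.$$
This contradicts $\|Z\|\ge d^{-1/2}$. ∎

### 3.3 Routing Large Entries into Gates

**Lemma 3.5.** *Let $n_3=n_2/(16L+1)$. There is an event $\mathcal E_3$ of probability $1-o(1)$, determined by the permutations of a block, with the following property. If a fixed Hermitian $Z$ has a large matching of size $n_2$, then*
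$$\Pr[\mathcal E_3\text{ holds and the block does not detect }Z\text{ at level }4\delta]\le e^{-n_3}.$$

*Proof.* Given the permutations, let a walker choose a uniform output at each gate. Let $B$ be its transition matrix over the first $L-1$ steps.

Averaging over a uniformly random matching multiplies the expected squared norm of a zero-sum vector by $\frac{d-2}{2(d-1)}\le\frac12$. Hence $\mathbb E\sum_{i,j}(B(i,j)-1/d)^2\le d\,2^{2-L}$. Let $\mathcal E_3$ be the event that all entries of $B$ lie in $[\frac1{2d},\frac2d]$. It has probability $1-o(1)$ by Markov's inequality.

Fix permutations in $\mathcal E_3$. For each entry $(i,j)$ of the matching, independently sample a *route*. This consists of two independent walkers started at $i$ and $j$, conditioned to arrive at the two inputs of a common gate of step $L$. Given either walker's path, the conditioning event has probability in $[\frac1{2d},\frac2d]$. So conditioning multiplies the probability of each path by at most $4$.

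The transition matrices are doubly stochastic, and the walkers start on distinct wires. Thus the expected number of routes entering any gate is at most $8$. A route enters at most $2L$ gates, so it shares a gate with at most $16L$ other routes in expectation. By Turán's theorem, some outcome contains at least $n_3$ routes with disjoint sets of gates.

Fix these routes. Stop each one when its two paths first enter the same gate. Unless the pair has broken, this gate sees an entry of modulus at least $d^{-9L}d^{-2L}=4\delta$. By Observation 3.2, all the pairs break with probability at most $d^{-n_3}$. ∎

*Proof of Theorem 3.1.* Divide the run into $J$ epochs of three blocks each. Call an epoch *good* if $\mathcal E_2$ holds for its first two blocks and $\mathcal E_3$ holds for all three. By Markov's inequality, at least half of the epochs are good with probability $1-o(1)$.

Fix $Z\in\mathcal Z_k$. The evolved matrix at the start of a block is independent of that block, and its diagonal entries are seen in the block's first step. By Lemmas 3.4 and 3.5, given the past, an epoch is good and fails to detect $Z$ at level $4\delta$ with probability at most $3e^{-n_3}$. This happens in at least half of the epochs with probability at most
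$$2^J(3e^{-n_3})^{J/2}\le e^{-Jn_3/4}.$$

Each $Z\in\mathcal Z_k$ has the form $aI+\sum_{j\le2k}a_jz_jz_j^\dagger$, with unit vectors $z_j$ and real coefficients of modulus at most $2$. So $\mathcal Z_k$ has a $2\delta$-net in $\|\cdot\|_2$ of size $\exp(O(kdL^2))$. Since $n_3=\Theta(d/L^9)$, a union bound over the net succeeds with $J=\lceil CkL^{11}\rceil$. Detection of the net at level $4\delta$ implies detection of $\mathcal Z_k$ at level $2\delta$. Take $T_1=3LJ$. ∎

## 4 Stage I: Smoothing

In Sections 4 and 5, $k$ is an integer with $1\le k\le d$ and $\kappa(\pi)\le k$. Let $T_1$ be as in Theorem 3.1.

**Proposition 4.1.** *There is $x_\star=\exp(O(\log^2d))$ such that, for every state $\rho$, the state $\Phi^{T_1}\rho$ is within $o(1)$ in trace norm of a state of bandwidth $x_\star$.*

### 4.1 From Detection to an Operator Inequality

**Lemma 4.2.** *Let $M\le d^3$. Let $X_1,\dots,X_M$ be Hermitian with $\|X_a\|_2=1$, and suppose that $\max_a|\operatorname{tr}(ZX_a)|\ge\delta/2$ for all $Z\in\mathcal Z_k$. If $\kappa(\nu)\le2k$ and $q(\nu)\ge(d/\delta)^{20}$, then*
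$$\sum_a\dot\pi_\nu(X_a)^2\succeq\frac{\delta^2q(\nu)}{32}\,I.$$

*Proof.* Let $v_0$ be a unit highest weight vector, and let $\phi\in\mathcal V_\nu$ be a unit vector. We abbreviate $\pi_\nu(g)$ to $g$ when it acts on vectors. Put
$$f(g)=\langle\phi,gv_0\rangle,\qquad Z_g=g\operatorname{diag}(\nu)g^\dagger.$$
All function norms below are in $L^2(d_\nu\,dg)$. By Schur orthogonality, $g\mapsto\langle\phi',gv\rangle$ has norm $\|\phi'\|\|v\|$.

Let $X$ be Hermitian with $\|X\|_2=1$, and let $E_{ji}$ be the matrix units. The raising operators annihilate $v_0$, so
$$
\langle\dot\pi_\nu(X)\phi,gv_0\rangle=\operatorname{tr}(Z_gX)f(g)+\sum_{i<j}(g^\dagger Xg)_{ji}\,\langle\phi,g\,\dot\pi_\nu(E_{ji})v_0\rangle.
$$
We have $\|\dot\pi_\nu(E_{ji})v_0\|^2=\nu_i-\nu_j$. By Cauchy–Schwarz, the last sum has norm at most $\sqrt{\Sigma(\nu)}$. Since $f$ has norm $1$, it follows that
$$
\Big(\sum_a\|\dot\pi_\nu(X_a)\phi\|^2\Big)^{1/2}\ge\min_g\max_a|\operatorname{tr}(Z_gX_a)|-\sqrt{M\Sigma(\nu)}.
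$$

For an optimal $m$, at most $2k$ indices satisfy $|\nu_i-m|\ge d$. Replacing the other entries by $m$ moves $Z_g$ by at most $d^{3/2}$ in $\|\cdot\|_2$, to a multiple of an element of $\mathcal Z_k$. Also $\Sigma(\nu)\le d^{3/2}\|\nu\|$. The right side is therefore at least
$$\tfrac\delta2\|\nu\|-2d^{3/2}-d^{9/4}\|\nu\|^{1/2}.$$
The lower bound on $q(\nu)$ makes this at least $\delta\|\nu\|/4$, and also gives $q(\nu)\le2\|\nu\|^2$. ∎

### 4.2 Perturbing the Gates

Let $\omega$ denote the permutations and gates of a run of $T_1$ steps, and let $U(\omega)=U_{T_1}$. Fix an orthonormal basis of the Hermitian $2\times2$ matrices. An index $a$ consists of a gate and an element $Y$ of this basis. There are $M=2dT_1\le d^3$ indices.

If the gate belongs to step $s$, regard $Y$ as a $d\times d$ matrix on its two coordinates and put
$$X_a(\omega)=U_{s-1}^\dagger YU_{s-1}.$$
A *move* of size $\xi$ in direction $a$ multiplies the gate on the right by $e^{i\xi Y}$. A move has three properties:

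- It preserves the law of $\omega$.
- It changes $U(\omega)$ to $U(\omega)e^{i\xi X_a(\omega)}$.
- It changes every $X_b(\omega)$ by at most $2|\xi|$ in $\|\cdot\|_2$.

Define
$$
\gamma(\omega)=\inf_{Z\in\mathcal Z_k}\max_a|\operatorname{tr}(ZX_a(\omega))|,\qquad \chi=\min\{1,(2\gamma/\delta-1)_+\},\qquad \mathcal T=\mathbb E\big[\chi(\omega)\,\alpha_{U(\omega)}\big].
$$
A move changes $\chi$ by at most $4|\xi|/\delta$, and $\chi>0$ implies $\gamma>\delta/2$. On the event of Theorem 3.1 we have $\gamma\ge\delta$ and $\chi=1$. Thus, in the induced trace norm,
$$
\|\Phi^{T_1}-\mathcal T\|_{1\to1}=o(1). \tag{6}
$$
The same cutoff $\chi$ will serve at every scale. This is the reason that the bound is uniform in $t$.

**Lemma 4.3.** *Let $s_0=(\delta/d)^{240}$. For $0<s\le s_0$,*
$$\|(1-H_s)H_s\mathcal T\|_{1\to1}\le Cs^{1/24}.$$

*Proof.* Put $u=s^{-1/24}\ge(d/\delta)^{10}$, $\xi=u^{-13}$ and $r=\lceil u^6\rceil$. Apply $r$ independent moves to $\omega$. Move $j$ has a uniform direction $a_j$ and size $\epsilon_j\xi$, where $\epsilon_j$ equals $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. The resulting run $\omega'$ has the same law as $\omega$. Moreover,
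$$
\Big\|U(\omega')-U(\omega)\prod_{j=1}^re^{i\epsilon_j\xi X_{a_j}(\omega)}\Big\|_2\le r^2\xi^2,\qquad|\chi(\omega')-\chi(\omega)|\le\frac{4r\xi}\delta.
$$
Let $\mathcal A_\omega$ be the average of $\alpha_{\exp(i\epsilon\xi X_a(\omega))}$ over $a$ and $\epsilon$. Compute $\mathcal T$ using $\omega'$ and apply Fact 2.2(b). This gives
$$
\Big\|H_s\mathcal T-\mathbb E\big[\chi(\omega)\,\alpha_{U(\omega)}H_s\mathcal A_\omega^r\big]\Big\|_{1\to1}\le\frac{2r^2\xi^2}{\sqrt s}+\frac{4r\xi}\delta\le\frac Cu .
$$
It remains to show that $\|(1-H_s)H_s\mathcal A_\omega^r\|_{1\to1}\le C/u$ whenever $\chi(\omega)>0$.

On $\mathcal V_\nu$, the map $\mathcal A_\omega$ acts as the positive contraction
$$A_\nu=\frac12I+\frac1{2M}\sum_a\cos\big(\xi\dot\pi_\nu(X_a)\big).$$
Suppose that $\kappa(\nu)\le2k$ and $u^{22}<q(\nu)\le u^{26}$. Then $\|\xi\dot\pi_\nu(X_a)\|\le1$. Since $1-\cos y\ge y^2/3$ on $[-1,1]$, Lemma 4.2 gives
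$$\|A_\nu^r\|\le\exp\Big(-\frac{r\xi^2\delta^2u^{22}}{192M}\Big)\le e^{-u}.$$

Let $\|h\|_1\le1$. Split $H_s\mathcal A_\omega^rh=h'+h''$, where $h'$ collects the components with $q(\nu)\le u^{22}$. For $4^ju^{26}<q(\nu)\le4^{j+1}u^{26}$, the heat multiplier is at most $e^{-4^ju^2}$. By Fact 2.2(a) and Lemma 2.1(b),
$$
\|h''\|_1\le(3u^{13})^{d^2}e^{-u}+\sum_{j\ge0}(3\cdot2^{j+1}u^{13})^{d^2}e^{-4^ju^2}\le\frac1u .
$$
Hence $\|h'\|_1\le2$. Fact 2.2(c) now gives $\|(1-H_s)h'\|_1\le2sd^2u^{22}\le1/u$. Finally, $\|(1-H_s)h''\|_1\le2/u$. ∎

*Proof of Proposition 4.1.* With $s_j=2^{-j}s_0$, we have $1-H_{s_0}=\sum_{j\ge1}(1-H_{s_j})H_{s_j}$. By Lemma 4.3 and (6), the state $\rho'=\Phi^{T_1}\rho$ satisfies $\|\rho'-H_{s_0}\rho'\|_1=o(1)$.

Let $s_\star=s_0/d^4$ and $g\sim p_{s_\star}$. Fact 2.2(b) and (3) give $\mathbb E\|\alpha_g\rho'-\rho'\|_1=o(1)$. The Powers–Størmer inequality $\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\le\|\sigma-\sigma'\|_1$ then yields
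$$
2\sum_\nu\big(1-e^{-s_\star q(\nu)}\big)\|(\sqrt{\rho'})_\nu\|_2^2=\mathbb E\|\alpha_g\sqrt{\rho'}-\sqrt{\rho'}\|_2^2=o(1).
$$
So the components with $q(\nu)>1/s_\star$ have total squared norm $o(1)$. Apply Fact 2.4 with $x_\star=1/s_\star$. ∎

## 5 Stage II: Halving the Bandwidth

**Proposition 5.1.** *If $\rho$ has bandwidth $x$ and $T\ge1$, then $\Psi^{L+T}\rho$ is within*
$$C\Big(\frac{k\log(d+x)}T\Big)^{1/4}$$
*in trace norm of a state of bandwidth $x/2$.*

### 5.1 Relative Entropy Bounds Skew Information

A state can be nearly invariant under a rotation and still have large skew information, because a small part of it may oscillate very fast. The next lemma shows that a fourth-moment bound on any purification rules this out. Its proof uses the optimal measurement of Braunstein and Caves [BC94], together with the comparison between Fisher information and skew information [Luo04].

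**Lemma 5.2.** *Let $\psi$ be a random operator such that $\rho=\mathbb E\,\psi\psi^\dagger$ is a state. Let $N$ be Hermitian, and let $\sigma$ be a state commuting with $N$ such that $D(\rho\|\sigma)<\infty$. Put $Q=\mathbb E\|[N,[N,\psi]]\|_2^2$. Then*
$$\|[N,\sqrt\rho]\|_2^2\le32\sqrt{Q\,D(\rho\|\sigma)}.$$

*Proof.* Let $\psi_\theta$ and $\rho_\theta$ be the conjugates of $\psi$ and $\rho$ by $e^{i\theta N}$, and let $\dot\rho=i[N,\rho]$. Work in an eigenbasis of $\rho$, with eigenvalues $p_i$. Define $G_{ij}=2\dot\rho_{ij}/(p_i+p_j)$, reading $0/0$ as $0$. Then $G$ is Hermitian, $\dot\rho=(G\rho+\rho G)/2$, and
$$
\operatorname{tr}(\rho G^2)=2\sum_{i,j}\frac{(p_i-p_j)^2}{p_i+p_j}|N_{ij}|^2\ge2\sum_{i,j}(\sqrt{p_i}-\sqrt{p_j})^2|N_{ij}|^2=2\|[N,\sqrt\rho]\|_2^2.
$$

Let $y$ range over an orthonormal eigenbasis of $G$, with eigenvalues $g_y$. Put
$$a_y(\theta)=\langle y,\rho_\theta y\rangle^{1/2}=\big(\mathbb E\|\psi_\theta^\dagger y\|^2\big)^{1/2},\qquad b_y=\tfrac12g_ya_y(0).$$
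Then $a_y'(0)=b_y$ whenever $a_y(0)>0$, and
$$
\|b\|^2=\tfrac14\operatorname{tr}(\rho G^2)\ge\tfrac12\|[N,\sqrt\rho]\|_2^2. \tag{7}
$$

Write $D=D(\rho\|\sigma)$, which equals $D(\rho_\theta\|\sigma)$ for every $\theta$. Measurement does not increase relative entropy, and the classical relative entropy is at least $\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. So every vector $a(\theta)$ lies within $\sqrt D$ of the vector $(\langle y,\sigma y\rangle^{1/2})_y$. Consequently,
$$\|a(\theta)-a(0)\|\le2\sqrt D.$$

By Taylor's formula, $\psi_\theta=\psi+i\theta[N,\psi]+R_\theta$ with $\mathbb E\|R_\theta\|_2^2\le\theta^4Q/4$. Put $r_y(\theta)=(\mathbb E\|R_\theta^\dagger y\|^2)^{1/2}$. A norm is convex along lines, so
$$a_y(\theta)-a_y(0)\ge\theta b_y-r_y(\theta).$$
This also holds trivially when $a_y(0)=0$. For each $y$, choose the sign of $\theta$ to agree with that of $b_y$. For every $\theta>0$ we obtain
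$$
\theta\|b\|\le\sum_{\pm}\big(\|a(\pm\theta)-a(0)\|+\|r(\pm\theta)\|\big)\le4\sqrt D+\theta^2\sqrt Q .
$$
Optimizing over $\theta$ gives $\|b\|\le4(DQ)^{1/4}$. Now use (7). ∎

### 5.2 A Fourth-Moment Bound from the KMP Chain

**Lemma 5.3** (Entropy production). *Let $\rho$ have bandwidth $x$, and let $s\ge L$. Put $\Delta_s=S(\Psi^{s+1}\rho)-S(\Psi^s\rho)$. Then*
$$\frac{\mathcal I(\Psi^{s+1}\rho)}{d^2}\le C\sqrt{(x+x^2)\,\frac{\Delta_s}d}.$$

To derive this from Lemma 5.2, we need the following estimate for $Q$.

**Lemma 5.4.** *Let $\psi$ be as in Definition 2.3. Let $U$ be a product of at least $L$ independent matching steps. For a fixed unit vector $w\in\mathbb C^d$ and $N=\dot\pi(ww^\dagger)$,*
$$\mathbb E\|[N,[N,\alpha_U\psi]]\|_2^2\le C(x+x^2).$$

*Proof.* Put $v=U^\dagger w$. It suffices to show that $\|\mathbb E\,\dot\pi_\nu(vv^\dagger)^4\|\le C(x+x^2)$ for every balanced $\nu$ with $q=q(\nu)\le xd^2$.

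*Reduction to a uniform vector.* The matrix $U^\dagger$ is again a product of $s\ge L$ matching steps. Each step gives the coordinates independent uniform phases, and splits the squared mass of each matched pair uniformly. Run these steps from $w$ and from a uniform unit vector, with the same matchings, splits and phases. The second result $v'$ is still uniform.

The vectors $p,p'$ of squared moduli follow the continuous parallel KMP chain. Each step multiplies $\mathbb E\|p-p'\|^2$ by $\frac{2(d-2)}{3(d-1)}\le\frac23$ [CLQ+26, Appendix B.2]. Also,
$$\|v-v'\|^2=\sum_i\big(\sqrt{p_i}-\sqrt{p_i'}\big)^2\le\sqrt d\,\|p-p'\|.$$
Hence $\mathbb E\|v-v'\|\le(2d)^{1/4}(2/3)^{L/4}\le d^{-4}$. Replacing $v$ by $v'$ changes the expected fourth power by at most $8q^2d^{-4}\le8x^2$ in norm.

*The uniform case.* By Schur's lemma, $\mathbb E\,\dot\pi_\nu(v'v'^\dagger)^4$ is the scalar $\mathbb E\,Y^4$, where $Y$ is a uniformly chosen eigenvalue of $\dot\pi_\nu(E_{11})$. Since $\nu$ is balanced, $\mathbb E\,Y=0$.

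Put $\ell^0_i=\frac{d+1}2-i$ and $\ell=\nu+\ell^0$. The Harish-Chandra–Kirillov character formula [Kir04] gives
$$
\mathbb E\,e^{zY}\cdot\Big(\frac{\sinh(z/2)}{z/2}\Big)^{d-1}=\mathbb E\exp\Big(z\sum_i\ell_i|v_i'|^2\Big).
$$
Thus $Y+Y_0$ has the law of $\sum_i\ell_i|v'_i|^2$, where $Y_0$ is independent of $Y$ and has the law of $\sum_i\ell_i^0|v'_i|^2$.

For a zero-sum vector $a$, write $P_j(a)=\sum_ia_i^j$. The Dirichlet moment formula shows that the second and fourth moments of $\sum_ia_i|v'_i|^2$ are
$$
m_2(a)=\frac{P_2(a)}{d(d+1)},\qquad m_4(a)=\frac{3P_2(a)^2+6P_4(a)}{d(d+1)(d+2)(d+3)}.
$$
Since $P_2(\ell)=P_2(\ell^0)+q$, we get
$$
\mathbb E\,Y^4=m_4(\ell)-m_4(\ell^0)-\frac{6qP_2(\ell^0)}{d^2(d+1)^2}\le\frac{3q^2+6|P_4(\ell)-P_4(\ell^0)|}{d^4}.
$$
The inequality holds because the terms containing $qP_2(\ell^0)$ have nonpositive sum. Finally, by (2),
$$|P_4(\ell)-P_4(\ell^0)|\le16\sum_i(\nu_i^4+d^3|\nu_i|)\le16(q^2+2d^2q).$$
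So $\mathbb E\,Y^4\le C(x+x^2)$. ∎

### 5.3 Entropy Production in One Step

*Proof of Lemma 5.3.* List the pairs of the next matching in uniformly random order as $e_1,\dots,e_{d/2}$. Let $\sigma_0=\Psi^s\rho$, and obtain $\sigma_j$ from $\sigma_{j-1}$ by Haar twirling over $\mathrm U(\mathbb C^{e_j})$. The state $\sigma_{d/2}$ depends only on the unordered matching, and its mean is $\Psi^{s+1}\rho$. By concavity of entropy,
$$\sum_{j=0}^{d/2-1}\mathbb E\,D(\sigma_j\|\sigma_{j+1})=\mathbb E\,S(\sigma_{d/2})-S(\sigma_0)\le\Delta_s.$$
Fix $j<d/4$ with $\mathbb E\,D(\sigma_j\|\sigma_{j+1})\le4\Delta_s/d$. Let $w$ be a uniform unit vector supported on $e_{j+1}$. We estimate $\mathbb E\,\mathcal I_{ww^\dagger}(\sigma_j)$ from both sides.

*Upper bound.* Condition on the ordered matching and on $w$. The operator $N=\dot\pi(ww^\dagger)$ commutes with $\sigma_{j+1}$. Write $\rho=\psi\psi^\dagger$ as in Definition 2.3. Then $\sigma_j=\mathbb E\,\tilde\psi\tilde\psi^\dagger$ with $\tilde\psi=\alpha_g\alpha_U\psi$, where $U$ consists of the first $s$ steps and $g$ of the gates on $e_1,\dots,e_j$.

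Since $g$ commutes with $ww^\dagger$, Lemma 5.4 bounds the quantity $Q$ for $\tilde\psi$. Lemma 5.2 and Jensen's inequality give
$$
\mathbb E\,\mathcal I_{ww^\dagger}(\sigma_j)\le C\sqrt{(x+x^2)\Delta_s/d}. \tag{8}
$$

*Lower bound.* Expanding $ww^\dagger$ in Pauli matrices gives $\mathbb E_w\,\mathcal I_{ww^\dagger}\ge\frac16\mathcal I_{e_{j+1}}$. Put $A=e_{j+1}\cup\dots\cup e_{d/2}$. Given $e_1,\dots,e_j$, the pair $e_{j+1}$ is uniform among the pairs in $A$. The sum of $\mathcal I_e$ over these pairs is at least $\mathcal I_A$. The remaining twirls act inside $A$, so they do not increase $\mathcal I_A$. Hence
$$
\mathbb E\,\mathcal I_{ww^\dagger}(\sigma_j)\ge\frac{\mathbb E\,\mathcal I_A(\sigma_j)}{3d^2}\ge\frac{\mathbb E\,\mathcal I_A(\sigma_{d/2})}{3d^2}.
$$
Given the unordered matching, $A$ is a uniformly random union of more than half of its pairs. It contains any two specified coordinates with probability at least $1/5$. Using the standard basis of the Hermitian matrices, and then convexity, we get
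$$\mathbb E\,\mathcal I_A(\sigma_{d/2})\ge\tfrac15\mathbb E\,\mathcal I(\sigma_{d/2})\ge\tfrac15\mathcal I(\Psi^{s+1}\rho).$$
Comparison with (8) proves the lemma. ∎

*Proof of Proposition 5.1.* Write $\rho=\psi\psi^\dagger$ as in Definition 2.3. All components of $\psi$ lie in the set $\mathcal N$ of Lemma 2.1(c). Put $\mathcal D=\sum_{\nu\in\mathcal N}d_\nu^2$.

For vectors $y,z$, the function $f(g)=\langle y,\alpha_g(\psi)z\rangle$ is a combination of matrix coefficients of these representations. Schur orthogonality and Cauchy–Schwarz give $|f(I)|^2\le\mathcal D\int|f|^2$. Summing over an orthonormal basis of vectors $z$ shows that $\rho\preceq\mathcal D\,\Phi_{\rm Haar}\rho$. Therefore
$$
\sum_{s\ge0}\Delta_s\le S(\Phi_{\rm Haar}\rho)-S(\rho)=D(\rho\|\Phi_{\rm Haar}\rho)\le\log\mathcal D\le Ckd\min\{1,x\}\log(d+x).
$$

Choose $s\in[L,L+T)$ with $\Delta_s\le(\log\mathcal D)/T$. The channel $\Psi$ does not increase $\mathcal I$, and $(x+x^2)\min\{1,x\}\le2x^2$. So Lemma 5.3 gives
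$$\mathcal I(\Psi^{L+T}\rho)\le Cxd^2\sqrt{k\log(d+x)/T}.$$
By (4), the components of $\sqrt{\Psi^{L+T}\rho}$ with $q(\nu)>xd^2/2$ have total squared norm at most $C\sqrt{k\log(d+x)/T}$. Apply Fact 2.4. ∎

## 6 Mixing Time of the Parallel Kac Channel

Let $T_{\rm mix}(\pi,\varepsilon)$ be the least $T\ge0$ with $\|\Phi^T-\Phi_{\rm Haar}\|_\diamond\le\varepsilon$. This distance is non-increasing in $T$.

**Theorem 6.1.** *There are absolute constants $c,C,d_0>0$ such that the following holds. For every even $d\ge d_0$, every finite-dimensional unitary representation $\pi$ of $\mathrm U(d)$, and every $\varepsilon\in(0,1/2]$,*
$$
\frac{c\,\kappa(\pi)}{\log d}\le T_{\rm mix}(\pi,\varepsilon)\le C\,(1+\kappa(\pi))\log^{12}d\,\log\frac1\varepsilon .
$$

### 6.1 The Upper Bound

Let $k=\max\{1,\lceil\kappa(\pi)\rceil\}$, and let $\rho$ be any state. By Proposition 4.1, $\Phi^{T_1}\rho$ is within $1/20$ of a state of bandwidth $x_\star$. By (1), all later steps may be taken to be matching steps.

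Choose $n=O(\log^2d)$ with $2^{-n}x_\star<1/d$. Apply Proposition 5.1 $n$ times, each time to the approximating state just obtained. Take $T=\lceil Ckn^4\log^2d\rceil$, so that each application has error at most $1/(20n)$. Channels do not increase earlier errors. Thus, after
$$T_\star=T_1+n(L+T)=O(k\log^{12}d)$$
steps, the state is within $1/10$ of an invariant state $\sigma$.

Applying $\Phi_{\rm Haar}$ shows that $\Phi_{\rm Haar}\rho$ is also within $1/10$ of $\sigma$. So $\|\Phi^{T_\star}\rho-\Phi_{\rm Haar}\rho\|_1\le1/5$.

Adding a reference system changes only the multiplicities in $\pi$, and leaves $\kappa(\pi)$ unchanged. The diamond distance between two channels is attained on a state, so $\|\Phi^{T_\star}-\Phi_{\rm Haar}\|_\diamond\le1/5$. Finally,
$$\Phi^{jT_\star}-\Phi_{\rm Haar}=(\Phi^{T_\star}-\Phi_{\rm Haar})^j$$
has diamond norm at most $5^{-j}$. ∎

### 6.2 The Lower Bound

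We use a rank argument of the kind familiar from design lower bounds [BHH16]. We first shorten the large gaps of the weight, so that the bound does not deteriorate with $t$.

Assume $\kappa(\pi)>0$, and choose a constituent $\lambda$ with $\kappa(\lambda)=\kappa(\pi)$. Put $T=T_{\rm mix}(\pi,1/2)$. Then $T\ge1$, because $d_\lambda\ge2$. We may assume $T\le d$, because $\kappa(\lambda)\le d$. Define $\lambda'$ by
$$\lambda'_d=0,\qquad\lambda'_i-\lambda'_{i+1}=\min\{\lambda_i-\lambda_{i+1},d\}.$$
This is a Young diagram with at most $d^3$ boxes. For $i<j$ we have $\lambda_i'-\lambda_j'\ge\min\{\lambda_i-\lambda_j,d\}$. The dimension formula therefore gives
$$
\log d_{\lambda'}\ge\frac{\log2}2\sum_{i,j}\min\Big\{1,\frac{|\lambda_i-\lambda_j|}d\Big\}\ge\frac{\log2}2\,d\,\kappa(\lambda). \tag{9}
$$

The vector $\lambda-\lambda'$ is non-increasing. So $\mathcal V_\lambda$ embeds equivariantly in $\mathcal V_{\lambda'}\otimes\mathcal V_{\lambda-\lambda'}$, and its highest weight vector maps to the product of the two highest weight vectors. Use this vector as the input and trace out the second factor. For the unit highest weight vector $v\in\mathcal V_{\lambda'}$, we obtain
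$$
\Big\|\mathbb E\,\pi_{\lambda'}(U_T)\,vv^\dagger\,\pi_{\lambda'}(U_T)^\dagger-\frac I{d_{\lambda'}}\Big\|_1\le\frac12. \tag{10}
$$

Enumerate the permutations and discretize the gates. This gives a net for the possible values of $U_T$, of radius $d^{-3}/10$ in operator norm and size $\exp(O(dT\log d))$. Let $\Pi$ project onto the span of the vectors $\pi_{\lambda'}(U)v$, with $U$ in the net.

The map $\pi_{\lambda'}$ is $d^3$-Lipschitz, so the first state in (10) gives $\Pi$ probability at least $0.99$. By (10), $\operatorname{rank}\Pi\ge0.74\,d_{\lambda'}$. Hence $\log d_{\lambda'}=O(dT\log d)$, and (9) gives $T\ge c\,\kappa(\lambda)/\log d$. ∎

### 6.3 Schur–Weyl Sectors

**Corollary 6.2.** *Let $d\ge d_0$ be even and $\varepsilon\in(0,1/2]$. Let $\Lambda$ be a nonempty set of Young diagrams with $t$ boxes and at most $d$ rows. Let $\pi$ be the restriction of $U^{\otimes t}$ to the sum of their sectors, and put $b=\max_{\lambda\in\Lambda}\sum_i\min\{\lambda_i,d\}$. Then*
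$$T_{\rm mix}(\pi,\varepsilon)\le C\Big(1+\frac bd\Big)\log^{12}d\,\log\frac1\varepsilon.$$
*If the maximum is attained by a diagram with at most $d/2$ rows, then $T_{\rm mix}(\pi,\varepsilon)\ge cb/(d\log d)$.*

*Proof.* Put $f(y)=\min\{|y|,d\}$. Taking $m=0$ gives $d\,\kappa(\lambda)\le\sum_if(\lambda_i)$. If $\lambda$ has at most $d/2$ rows, then for every $m$,
$$\sum_{i=1}^df(\lambda_i-m)=\sum_{i\le d/2}\big(f(\lambda_i-m)+f(m)\big)\ge\sum_if(\lambda_i).$$
So equality holds in that case. Apply Theorem 6.1. ∎

The four lines of the table in Section 1.1 have $b\le d+k$, $b\le kd$, $b\le kd$ and $b\le\min\{t,d^2\}$, respectively. For $k\le d/2$, the rectangles $k\times d$ and $(d/2)\times k$ show that the second and third lines are tight, up to polylogarithmic factors, for suitable $t$. For the lower bound in the fourth line, fill a $(d/2)\times d$ rectangle row by row and append any remaining boxes to the first row. This diagram has soft rank $\min\{t/d,d/2\}$.

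## References

- [BC94] S. Braunstein and C. Caves. Statistical distance and the geometry of quantum states. *Phys. Rev. Lett.* 72, 1994.
- [BGL14] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- [Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.
- [BHH16] F. Brandão, A. Harrow and M. Horodecki. Local random quantum circuits are approximate polynomial-designs. *Comm. Math. Phys.* 346, 2016.
- [CLQ+26] Q. Chen, J. Liu, M. Qin, L. J. Schulman, F. Song, P. Yao and M. Zhao. A tale of two walks: from Kac to KMP and back. arXiv:2609.38044.
- [CQS+26] Q. Chen, M. Qin, F. Song, P. Yao and M. Zhao. Rapid mixing of parallel Kac's walk: from spheres to Stiefel manifolds. arXiv:2609.37999.
- [Ful00] W. Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. *Bull. Amer. Math. Soc.* 37, 2000.
- [HRW26] A. Huang, A. Ramkumar and J. Wright. Random-oracle unitary synthesis is impossible. arXiv:2610.06700.
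- [Jia26] Y. Jiang. Resolvent characteristics and quadratic mixing of Kac's walk on SO(n). arXiv:2609.08018.
- [Kac56] M. Kac. Foundations of kinetic theory. *Third Berkeley Symposium*, vol. 3, 1956.
- [Kir04] A. Kirillov. *Lectures on the Orbit Method*. AMS, 2004.
- [LHL+26] Z. Li, Z. Han, H. Li, Y. Li and Z.-W. Liu. High-order unitary designs with optimal gate count and depth. arXiv:2612.39543.
- [LQS+25] C. Lu, M. Qin, F. Song, P. Yao and M. Zhao. Parallel Kac's walk generates PRU. arXiv:2504.14957.
- [LQS+26] C. Lu, M. Qin, F. Song, P. Yao and M. Zhao. Quantum pseudorandom scramblers. *SIAM J. Comput.* 55, 2026.
- [Luo04] S. Luo. Wigner–Yanase skew information vs. quantum Fisher information. *Proc. Amer. Math. Soc.* 132, 2004.
- [Oli09] R. Oliveira. On the convergence to equilibrium of Kac's random walk on matrices. *Ann. Appl. Probab.* 19, 2009.
- [PS17] N. Pillai and A. Smith. Kac's walk on $n$-sphere mixes in $n\log n$ steps. *Ann. Appl. Probab.* 27, 2017.
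- [PS26] N. Pillai and A. Smith. Kac's walk on rotation matrices mixes in $n^2\log n$ steps. arXiv:2604.23828.
- [PSV26] N. Pillai, A. Smith and V. Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374.
- [RV08] M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 2008.
- [SS96] M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inform. Theory* 42, 1996.
- [VB81] L. Valiant and G. Brebner. Universal schemes for parallel communication. *STOC*, 1981.
- [WY63] E. Wigner and M. Yanase. Information contents of distributions. *Proc. Natl. Acad. Sci. USA* 49, 1963.
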